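# Enumerating the local minima of a Gaussian process without second derivatives: doubly exponential cost in the plane, impossibility in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inatsu, Sugita, Toyoura and Takeuchi enumerate the local minima of a Gaussian process from noisy evaluations, using confidence intervals for its gradient and Hessian. We determine how far their smoothness assumption can be lowered for Matérn priors in dimension $d\ge2$, and at what price. The boundary case is smoothness $\nu=2$, where the Hessian just fails to exist. In the plane, the number $N$ of local minima in a square is almost surely finite, with $\mathbb P(N\ge k)\asymp1/\log k$. The optimal failure probability of enumeration from $T$ evaluations is of order $1/\log\log T$. Thus confidence $1-\delta$ costs $\exp\exp(\Theta(1/\delta))$ evaluations, even if only $N$ is requested. In dimension three or more, $N$ is infinite with positive probability and no budget suffices.

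## 1. Introduction

The local minima of an expensive function often matter individually, as do the stable states of a physical system. Inatsu et al. [1] formulated their enumeration as an active learning problem under a Gaussian process (GP) prior. Their method, ALOE, classifies points up to prescribed tolerances on the gradient and the least Hessian eigenvalue. It needs a kernel with four derivatives, and their sufficient conditions for continuous domains ask for eight.

A local minimum can be defined without derivatives, so one may ask whether the Hessian is needed by the problem or only by the method. We answer this for Matérn priors, which have a Hessian in mean square exactly when $\nu>2$. Since a Hessian tolerance has no meaning for $\nu\le2$, we ask for one output point near each local minimum.

The following picture guides the proofs. At $\nu=2$, the Hessian of a smoothed copy of the function performs a Brownian motion as the smoothing scale shrinks geometrically. A critical point can split when this matrix is nearly singular. After $g$ such episodes, about $g^{d-1}$ descendants are expected. A branching process with these means dies out when $\sum_g g^{1-d}=\infty$, which makes the plane the borderline case.

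**Related works.** The Kac–Rice formula of Armentano, Azaïs and León [2] gives finitely many critical points for nondegenerate GPs with $C^2$ paths. This covers $\nu>2$, where the intensity of local minima is proportional to $(\nu/(\nu-2))^{d/2}$ [3] and diverges as $\nu\downarrow2$. Statistical results on locating extrema, such as [4, 5], concern smooth functions.

For rough processes on the line, Klein [6] gave an integral condition under which a level set is infinite with positive probability. Our lower bounds use the related second-moment method for occupation densities [7]. In the opposite direction, Buczolich [8] showed that almost every level set of the nowhere differentiable Takagi function is finite. We borrow the wave-equation construction of finite-range decompositions from Bauerschmidt [9]. Our final recursion imitates the extinction criterion for branching processes in a varying environment [10].

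**Our contribution.** For $\nu=2$ we prove that the set of local minima is almost surely finite in the plane, with a sharp tail, and can be infinite in every higher dimension. In the plane we prove a lower bound for all adaptive methods and match it with a simple nonadaptive method. Consequently, among differentiable Matérn priors with $d\ge2$, consistent enumeration is possible exactly when $\nu>2$ or $\nu=d=2$. We know of no earlier work identifying this dependence on dimension or either sharp rate.

## 2. Preliminaries

**Problem setting.** Let $d\ge2$, $\mathcal X=[0,1)^d$ and $D=[-1,2]^d$. Let $f$ be a centered stationary GP on $\mathbb R^d$ with spectral density proportional to $\langle\omega\rangle^{-2\nu-d}$, where $\langle\omega\rangle=(\kappa^2+|\omega|^2)^{1/2}$ and $\kappa>0$. Its paths are $C^1$ for $\nu>1$. Unless stated otherwise, $\nu=2$.

A method with budget $T$ selects $x_1,\dots,x_T\in D$ adaptively, possibly at random. It observes each $f(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, and returns a finite set $\widehat S$.

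**Definition 2.1 (Enumeration).** Let $S$ be the set of $x\in\mathcal X$ that minimize $f$ over some neighborhood of $x$, and let $N=|S|$. The set $\widehat S$ *$\epsilon$-enumerates* $S$ if some bijection $\widehat S\to S$ moves every point by at most $\epsilon$. Let $\delta_T(\epsilon)$ be the infimum, over methods with budget $T$, of the probability of failing to do so. For $\epsilon=\infty$, only the count must be correct.

Positive constants $c,C$ may depend on $d$, the prior and $\sigma$. We write $B(x,r)$ for a closed ball, and $|\cdot|$ for Euclidean norms, operator norms and volumes. The least eigenvalue and least singular value of a symmetric matrix $H$ are $\lambda_{\min}(H)$ and $\varsigma(H)$.

**GP derivatives at a finite scale.** Let $\varphi$ be the Fourier transform of a smooth even real function supported in $[-1,1]$, with integral one and second moment zero. Then $\varphi(0)=1$ and $|t\varphi'(t)|\le Ct^4$.

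Define $k_s$ by $\hat k_s(\omega)=\varphi(s\langle\omega\rangle)$. The multiplier $\cos(t\langle\omega\rangle)$ has its kernel in $B(0,|t|)$, by finite propagation speed for the Klein–Gordon equation. Hence $k_s$ is supported in $B(0,s)$. Let $W$ be white noise on $\mathbb R^d\times(0,\infty)$ with intensity $du\,ds/s$. After multiplying $f$ and $\sigma$ by a constant, comparison of spectral densities lets us write
$$f(x)=\iint s^{2+d/2}k_s(x-u)\,W(du,ds).$$

Put $L=19$ and $\ell_t=L^{-t}$. Let $F_t$ be the part of this integral with $s>\ell_t$, and let $\mathcal F_t$ be the $\sigma$-field of that part of the noise. Define the independent layers $f_0=F_0$ and $f_j=F_j-F_{j-1}$, and put $H_t(x)=\nabla^2F_t(x)$. We use three properties.

**(P1)** The field $f-F_t$ is stationary and independent of $\mathcal F_t$. On any set, it depends only on the noise within distance $\ell_t$ of that set.

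**(P2)** For each $i$, the variable $\ell_j^{i-2}\sup_{B(x,12\ell_j)}|\nabla^if_j|$ is sub-Gaussian, uniformly in $j$ and $x$. Indeed, $\ell_j^{-2}f_j(\ell_j\,\cdot)$ has spectral density proportional to
$$\int_1^Ls^{d+3}\varphi\Big(s\sqrt{\kappa^2\ell_j^2+|\omega|^2}\Big)^2ds,$$
with upper limit $\infty$ if $j=0$. Each moment of this density is bounded uniformly in $j$.

**(P3)** For fixed $x$, we can write $H_t(x)=M_{v(t)}$, where $v(0)>0$ and $c\le v'\le C$. Here $M$ is the nondegenerate Brownian motion on symmetric matrices with
$$\mathbb E M_1^{ij}M_1^{kl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$
This follows from isotropy and $v'(t)=c\int|\omega|^4\varphi(\sqrt{\kappa^2\ell_t^2+|\omega|^2})^2d\omega$. By parity, the process $H(x)$ is independent of $\nabla f(x)$.

By (P2) and a covering argument, $\sup_{B(x,2\ell_j)}|\nabla f_{j+i}|$ has sub-Gaussian norm at most $C\sqrt i\,\ell_{j+i}$ for $i\ge1$. Combining this with Taylor's formula for the coarser layers, we see that
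$$\xi_j(x)=\ell_j^{-1}\sup_{|u|\le2\ell_j}|\nabla f(x+u)-\nabla f(x)-H_j(x)u|$$
is uniformly sub-Gaussian. The same covering argument gives
$$\mathbb E\|f-F_n\|_{C^1(D)}\le C\sqrt n\,\ell_n.\tag{2.1}$$

**Lemma 2.1.** Let $A\subset D$ be a random set determined by $f|_D$ and unchanged when a linear function is added to $f$. Then $\mathbb P(0\in\nabla f(A))\le C\,\mathbb E|\nabla f(A)|$.

*Proof.* Let $\mathcal E$ be the set of functions for which $0\in\nabla f(A)$. Let $h_y$ be $u\mapsto y\cdot u$ times a fixed smooth cutoff equal to one near $D$. Then $y\in\nabla f(A)$ exactly when $f-h_y\in\mathcal E$. The Cameron–Martin formula and $\cosh\ge1$ give
$$\mathbb P(f-h_y\in\mathcal E)+\mathbb P(f+h_y\in\mathcal E)\ge2e^{-C|y|^2}\mathbb P(f\in\mathcal E).$$
Integrate over $|y|\le1$. ∎

In particular, when $d=2$, a square $Q\subset D$ of side $\ell_n$ and center $x$ satisfies
$$\mathbb P(0\in\nabla f(Q))\le C\ell_n^2\,\mathbb E(|H_n(x)|+\xi_n(x))^2\le Cn\ell_n^2.\tag{2.2}$$

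## 3. Proposed method

### 3.1. Local minimum estimation by comparison on spheres

**Algorithm 1.** Put $\rho=T^{-1/(8d)}$.

1. Divide $D$ into $\lfloor T^{1/(2d)}\rfloor^d$ equal cubes and evaluate each center $\lfloor\sqrt T\rfloor$ times. On each cube, let $\hat f$ be the average of its observations.
2. Accept $z\in\mathcal X$ if $\hat f(z+u)\ge\hat f(z)+\rho^3/2$ whenever $|u|=\rho$.
3. Return a maximal set $\widehat S$ of accepted points with pairwise distances greater than $2\rho$.

**Lemma 3.1.** The output $\rho$-enumerates $S$ under the following conditions:

- (i) $\sup_D|\hat f-f|\le\rho^3/8$.
- (ii) Points of $S$ are more than $3\rho$ apart, and $f(x+u)\ge f(x)+\rho^3$ for $x\in S$ and $|u|=\rho$.
- (iii) No critical point lies within $\rho$ of $\partial\mathcal X$.

*Proof.* Every point of $S$ is accepted. If $z$ is accepted, then $f>f(z)$ on $\partial B(z,\rho)$. This ball therefore contains a local minimum, which lies in $S$ by (iii) and is unique by (ii). Distinct output points give distinct minima. By maximality, each $x\in S$ is within $2\rho$ of an output point. The minimum assigned to that point is within $3\rho$ of $x$, so it equals $x$. ∎

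Since $\mathbb E\sup_D|\hat f-f|\le CT^{-1/(2d)}\sqrt{\log T}$, condition (i) fails with probability at most $C\rho\sqrt{\log T}$.

### 3.2. A substitute for a nonsingular Hessian

**Definition 3.1 (Stable points).** Put
$$\mu_x(s)=s^{-2}\min_{|u|=s}\{f(x+u)-f(x)-\nabla f(x)\cdot u\}.$$
A point $x$ is *$r$-stable* if, for every $0<s\le r$,
$$\min_{|u|=s}|\nabla f(x+u)-\nabla f(x)|\ge s\qquad\text{and}\qquad|\mu_x(s)|\ge1.$$

An $r$-stable critical point $x$ is the only critical point in $B(x,r)$. If it is a local minimum, continuity of $\mu_x$ forces $\mu_x\ge1$ on $(0,r]$. Thus (ii) holds whenever all critical points in $\mathcal X$ are $3\rho$-stable.

## 4. Theoretical results

The upper bounds rest on the following theorem, proved in Appendix A.

**Theorem 4.1.** Let $\nu=d=2$. For small $r$, the probability that some critical point in $\mathcal X$ is not $r$-stable is at most $C/\log\log(1/r)$.

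The lower bounds use a change of measure, constructed in Appendix B. Put $w(m)=\sum_{j=1}^mj^{-d/2}$.

**Lemma 4.1.** There are nonnegative functions $\Lambda_m$ of $f$ with the following properties.

- (a) For all $m,n\ge1$, we have $\mathbb E\Lambda_m^2\le Cw(m)$ and $\mathbb E[\mathbb E(\Lambda_m\mid\mathcal F_n)^2]\le Cw(n)$.
- (b) For each $k$, we have $\mathbb E[\Lambda_m;N\ge k]\ge c$ once $m$ is large enough, with $c$ independent of $k$. If $d=2$ and $k$ is large, $m=k^5$ suffices.

**Theorem 4.2.** Let $\nu=2$. If $d=2$, then
$$\frac c{\log k}\le\mathbb P(N\ge k)\le\frac C{\log k}\qquad(k\ge2).$$
If $d\ge3$, then $\mathbb P(N=\infty)>0$.

*Proof.* Lemma 4.1 and the Cauchy–Schwarz inequality give $\mathbb P(N\ge k)\ge c/w(m)$ for $m$ as in (b). For $d\ge3$, the function $w$ is bounded. For $d=2$, we have $w(k^5)\le C\log k$. This proves both lower bounds.

Now let $d=2$. If all critical points in $\mathcal X$ are $\ell_n$-stable, each square of the grid of side $\ell_{n+1}$ contains at most one. By (2.2), the expected number of occupied squares is at most $Cn$. Theorem 4.1 gives $\mathbb P(N\ge k)\le C/\log n+Cn/k$. Take $n=\lceil\sqrt k\rceil$. ∎

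In the plane, $N$ is thus almost surely finite although even $\mathbb E\log(1+N)$ is infinite. Next we determine the cost of enumeration.

**Theorem 4.3.** Let $\nu=d=2$. For all large $T$,
$$\frac c{\log\log T}\le\delta_T(\infty)\le\delta_T(T^{-1/16})\le\frac C{\log\log T}.$$
The lower bound also holds if each evaluation additionally returns the gradient with independent $\mathcal N(0,\sigma^2I)$ noise.

*Proof.* For the upper bound, apply Lemma 3.1, whose condition (i) was treated above. Condition (ii) fails with probability at most $C/\log\log T$, by Theorem 4.1. Condition (iii) fails with probability at most $C\rho\log T$, by (2.2) and a covering of the boundary.

For the lower bound, take a method that miscounts with probability $\delta$, and put $n=\lceil\log_LT\rceil$. Let $\widetilde N$ be the count it returns when run on $F_n$ in place of $f$. Given $W$, the chain rule bounds the Kullback–Leibler divergence between the two runs by $CT\|f-F_n\|_{C^1(D)}^2$. Pinsker's inequality and (2.1) yield
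$$\mathbb P(\widetilde N\ne N)\le\delta':=\delta+C\sqrt{n/T}.$$

Let $k=n^A$ and $m=k^5$, where $A$ is a positive integer. The variable $\widetilde N$ depends only on $F_n$ and on randomness independent of $W$. Lemma 4.1 and the upper bound of Theorem 4.2 therefore give
$$\begin{aligned}
c&\le\mathbb E[\Lambda_m;N\ge k]\\
&\le\mathbb E[\mathbb E(\Lambda_m\mid\mathcal F_n);\widetilde N\ge k]+\mathbb E[\Lambda_m;\widetilde N\ne N]\\
&\le C\sqrt{(\mathbb P(N\ge k)+\delta')\log n}+C\sqrt{\delta'\log m}\\
&\le C/\sqrt A+C\sqrt{A\delta'\log n}.
\end{aligned}$$
The constants do not depend on $A$. Fixing $A$ large gives $\delta'\ge c/\log n$, and the claim follows. ∎

**Corollary 4.1.** Let $d\ge2$, $\nu>1$ and $0<\epsilon\le\infty$. Then $\delta_T(\epsilon)\to0$ if and only if $\nu>2$ or $\nu=d=2$.

The cases $\nu\ne2$ are treated in Appendix C.

## 5. Conclusion

Among differentiable Matérn priors with $d\ge2$, the requirement in [1] that the Hessian exist can be dropped in exactly one case, $\nu=d=2$. There, failure probability $\delta$ requires and is attained with $\exp\exp(\Theta(1/\delta))$ evaluations. Neither adaptive sampling nor noisy gradients improve the failure probability by more than a constant factor. We have not determined the leading constants or the rate for noise-free evaluations.

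## References

[1] Y. Inatsu, D. Sugita, K. Toyoura and I. Takeuchi. Active learning for enumerating local minima based on Gaussian process derivatives. arXiv:1903.03279, 2019.

[2] D. Armentano, J.-M. Azaïs and J. R. León. On a general Kac-Rice formula for the measure of a level set. arXiv:2304.07424, 2023.

[3] J. Chevallier, J.-F. Coeurjolly and R. Waagepetersen. Critical point processes obtained from a Gaussian random field with a view towards statistics. arXiv:2507.04753, 2025.

[4] E. Belitser, S. Ghosal and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. arXiv:1302.4561, 2013.

[5] M. Li, Z. Liu, C.-H. Yu and M. Vannucci. Semiparametric Bayesian inference for local extrema of functions in the presence of noise. arXiv:2103.10606, 2021.

[6] R. Klein. A representation theorem on stationary Gaussian processes and some local properties. *Ann. Probab.* 4:844–849, 1976.

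[7] D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.* 8:1–67, 1980.

[8] Z. Buczolich. Irregular 1-sets on the graphs of continuous functions. *Acta Math. Hungar.* 121:371–393, 2008.

[9] R. Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Related Fields* 157:817–845, 2013.

[10] G. Kersting. A unifying approach to branching processes in a varying environment. *J. Appl. Probab.* 57:196–220, 2020.

[11] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028, 2014.

[12] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

# Appendix

## A. Proof of Theorem 4.1

Let $d=2$ and let $n$ be large. Let $U$ be the set of points of $\mathcal X$ that are not $\ell_n$-stable. It is relatively open and unchanged by adding a linear function to $f$. By Lemma 2.1, it suffices to prove
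$$\mathbb E|\nabla f(U)|\le C/\log n.\tag{A.1}$$

### A.1. Marked squares

The squares of *generation* $j$ are the half-open grid squares of side $\ell_j$ in $\mathcal X$. For such a square $Q$ with center $x_Q$, write $H_Q=H_j(x_Q)$ and $\xi_Q=\xi_j(x_Q)$. Call $Q$ *marked* if all of the following hold:

- $Q$ is the central one of the $L^2$ children of its parent.
- $\varsigma(H_Q)\le K$.
- $\ell_j^{i-2}|\nabla^iF_j|\le K$ on $B(x_Q,11\ell_j)$ for $i=3,4,5$.

Let $\tau_g(x)$ be the generation of the $g$th marked square containing $x$. For fixed $x$, it is a stopping time. We write $\mathbf P$ and $\mathbf E$ when $x$ is drawn uniformly from $\mathcal X$, independently of $W$.

**Lemma A.1.** The constant $K\ge2$ can be fixed so that $\mathbf P(\tau_g>m)\le C(g^2/m)^{2/3}$ for all $g,m\ge1$. In particular, $\mathbf E\sqrt{\tau_g}\le Cg$.

*Proof.* Fix $x$ and omit it from the notation. Define
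$$\zeta_j=\max_{i=3,4,5}\ell_j^{i-2}\sup_{B(x,12\ell_j)}|\nabla^if_j|,\qquad R_j=\sum_{i\le j}L^{i-j}\zeta_i.$$
If $\varsigma(H_j)+R_j\le K$ and the generation-$j$ square containing $x$ is central, that square is marked.

Put $K_0=4(1+\sup_j\mathbb E\zeta_j)$. When $R_j>K_0$, we have $\mathbb E[R_{j+1}\mid\mathcal F_j]\le R_j-1$. Hence, from an integer stopping time $b$, the conditional expected wait until $R\le K_0$ is at most $R_b$.

Let $a_0$ be the first $j\ge0$ with $R_j\le K_0$, and set
$$\theta_k=\inf\{t\ge a_k:\det H_t=0\},\qquad b_k=\lfloor\theta_k\rfloor+1,\qquad a_{k+1}=\min\{j\ge b_k:R_j\le K_0\}.$$

*Step 1: each time $b_k$ gives a chance of a mark.* Suppose $\varsigma(H_t)\le u$ with $u\ge1$. By (P3), each of the events $H_{t+u^2}-H_t\succ uI$ and $H_{t+u^2}-H_t\prec-uI$ has probability at least $c$. One of them forces an eigenvalue through zero. Therefore $\theta_k<\infty$ almost surely. Also, given $\mathcal F_{a_k}$, the expected number of integers $j\in[a_k,\theta_k]$ with $\varsigma(H_j)\le u$ is at most $Cu^2$.

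By the definition of $R$,
$$R_{b_k}\le K_0+\sum_{i\ge0}L^{-i}\sum_{j>a_k}\zeta_j\,1\{j-1\le\theta_k<j+i\}.$$
On the indicated event, $H$ travels a distance at least $\varsigma(H_{j-1})$ within time $i+1$. By Cauchy–Schwarz, the conditional mean of the $j$th term given $\mathcal F_{j-1}$ is at most
$$C\,1\{j-1\le\theta_k\}\exp\big(-c\,\varsigma(H_{j-1})^2/(i+1)\big).$$
The occupation bound above shows that the inner sum has conditional mean at most $C(i+1)$ given $\mathcal F_{a_k}$. It follows that
$$\mathbb E[R_{b_k}\mid\mathcal F_{a_k}]\le C,\qquad\mathbb E(a_{k+1}-\theta_k)\le C.\tag{A.2}$$

Moreover, $\varsigma(H_{b_k})\le|H_{b_k}-H_{\theta_k}|$ has bounded conditional mean. Fix $K$ so that $\varsigma(H_{b_k})+R_{b_k}\le K$ has probability at least $1/2$ given $\mathcal F_{a_k}$.

The law of $(H,\zeta)$ does not depend on $x$. Under $\mathbf P$, this process is therefore independent of the base-$L$ digits of $x$, which are themselves independent. Hence the number of marks at the distinct times $b_0,\dots,b_{k-1}$ stochastically dominates $\mathrm{Bin}(k,1/(2L^2))$. Thus
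$$\mathbf P(\tau_g>a_k)\le e^{-ck}\qquad(k\ge4L^2g).\tag{A.3}$$

*Step 2: growth of $a_k$.* By (P3),
$$M=\begin{pmatrix}\sqrt2z_1+z_2&z_3\\z_3&\sqrt2z_1-z_2\end{pmatrix}\tag{A.4}$$
for a standard Brownian motion $z$ in $\mathbb R^3$. The determinant $2z_1^2-z_2^2-z_3^2$ is harmonic.

Let $\Psi=|z|^2+15|\det M|$. Off the cone $\{\det=0\}$, we have $\Delta\Psi=6$, $\Psi\le31|z|^2$ and $|\nabla\Psi|\ge28|z|$. There,
$$\Delta\Psi^{3/4}=\tfrac34\Psi^{-5/4}\big(6\Psi-\tfrac14|\nabla\Psi|^2\big)\le0.$$
So $\Psi(H_t)^{3/4}$ is a nonnegative supermartingale on $[a_k,\theta_k]$.

The function $\Phi=\sqrt\Psi$ is Lipschitz and comparable to the norm. By (A.2), the increment $H_{a_{k+1}\wedge t}-H_{\theta_k\wedge t}$ has bounded second moment. Therefore
$$\|\Phi(H_{a_{k+1}\wedge t})\|_{3/2}\le\|\Phi(H_{\theta_k\wedge t})\|_{3/2}+C\le\|\Phi(H_{a_k\wedge t})\|_{3/2}+C.$$
Since $\mathbb Ea_0\le C$, we get $\|H_{a_k\wedge t}\|_{3/2}\le Ck$ for $k\ge1$, uniformly in $t$. The Doob and Burkholder–Davis–Gundy inequalities give $\mathbb Ea_k^{3/4}\le Ck^{3/2}$.

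Finally, we may assume that $u=\sqrt m/g$ is large. Taking $k=\lceil gu^{1/9}\rceil$ in (A.3), we obtain
$$\mathbf P(\tau_g>m)\le Ck^{3/2}m^{-3/4}+e^{-ck}\le Cu^{-4/3}.\qquad∎$$

### A.2. Twins of marked squares

Let $Q$ be marked, of generation $j$, and write $\ell=\ell_j$. Choose, $\mathcal F_j$-measurably, a vector $t_Q$ of length $8\ell$ with $|H_Qt_Q|\le8K\ell$. The *twin* $Q+t_Q$ lies in the parent of $Q$ and is disjoint from $Q$.

Let $\chi$ be a fixed smooth cutoff, equal to one on $B(0,2)$ and supported in $B(0,3)$. Put
$$G_Q(u)=\chi\big((u-x_Q)/\ell\big)\{F_j(u+t_Q)-F_j(u)-F_j(x_Q+t_Q)+F_j(x_Q)\}.$$
The marking conditions and the choice of $t_Q$ give $|\nabla^iG_Q|\le C\ell^{2-i}$ for $0\le i\le4$. Hence
$$\|(1+\ell\langle\omega\rangle)^4\hat G_Q\|_2\le C\ell^3.$$

We realize $G_Q$ by a local shift of the finer noise. For $0<s\le\ell$, let
$$\psi_s(\lambda)=4(s/\ell)^4\varphi(s\lambda)-2\big(1-(s/\ell)^4\big)s\lambda\varphi'(s\lambda).$$
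Then $\varphi(s\lambda)\psi_s(\lambda)=-s\,\partial_s[(1-(s/\ell)^4)\varphi(s\lambda)^2]$, so that
$$\int_0^\ell\varphi(s\lambda)\psi_s(\lambda)\frac{ds}s=1.$$
Also $|\psi_s(\lambda)|\le C(s/\ell)^4(1+\ell\lambda)^4$ for $\lambda\ge0$.

Let $h_Q(\cdot,s)$ have Fourier transform $s^{-3}\psi_s(\langle\omega\rangle)\hat G_Q$ for $s\le\ell$, and vanish for $s>\ell$. By finite propagation speed, it is supported in $B(x_Q,4\ell)$. The preceding bounds give
$$\|h_Q(\cdot,s)\|_2\le Cs/\ell,\qquad\int_0^\ell s^3\,k_s*h_Q(\cdot,s)\frac{ds}s=G_Q.\tag{A.5}$$
Thus $h_Q$ has bounded norm in $L^2(du\,ds/s)$, and shifting $W$ by $h_Q$ adds $G_Q$ to $f$.

Call $Q$ *tame* if
$$\Theta_Q:=|W(h_Q)|+\ell^{-1}\sup_Q|\nabla(f-F_j)|\le K'.$$

**Lemma A.2.** The constant $K'$ can be fixed so that the following holds for all $x$ and $g$. With probability at least $1-e^{-g}$, at most $g/2$ of the marked squares containing $x$ numbered $g+1,\dots,2g$ fail to be tame.

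*Proof.* Let $h_{Q,i}$ be the restriction of $h_Q$ to $\ell_{j+i}<s\le\ell_{j+i-1}$. Then $\Theta_Q\le\sum_{i\ge1}2^{-i}\Theta_{Q,i}$, where
$$\Theta_{Q,i}=2^i\Big(|W(h_{Q,i})|+\ell^{-1}\sup_Q|\nabla f_{j+i}|\Big).$$
This variable is $\mathcal F_{j+i}$-measurable. By (A.5) and (P2), its conditional sub-Gaussian norm given $\mathcal F_{j+i-1}$ is at most $C\sqrt i\,(2/L)^i\le C$.

The squares in question appear at strictly increasing stopping times. Successive conditioning therefore gives $\mathbb E\exp(\sum_Q\Theta_{Q,i})\le C^g$ for each $i$. Jensen's inequality with weights $2^{-i}$ gives $\mathbb E\exp(\sum_Q\Theta_Q)\le C^g$. The failure probability is thus at most $C^ge^{-K'g/2}$, which is at most $e^{-g}$ for large $K'$. ∎

Fix a level $y\in\mathbb R^2$. Call a set $A$ *live* if $y\in\nabla f(U\cap A)$. For a marked square $Q$ of generation $j<n$, put
$$p_Q(y)=\mathbb P(Q\text{ is live and tame}\mid\mathcal F_j).$$

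**Lemma A.3.** Given $\mathcal F_j$, the probability that $Q$ is live and tame and its twin is live is at least $c\,p_Q(y)^2$.

*Proof.* Liveness of $Q$ is determined by $\nabla f$ on $B(x_Q,2\ell)$. Liveness of the twin is the same property of $f(\cdot+t_Q)$. Given $\mathcal F_j$, the restriction of $f(\cdot+t_Q)$ to this ball has the law of $f+G_Q$ up to an additive constant, by (P1). The Cameron–Martin formula gives
$$\mathbb P(\text{twin live}\mid\mathcal F_j)=\mathbb E\big[1\{Q\text{ live}\}\,e^{W(h_Q)-\|h_Q\|^2/2}\mid\mathcal F_j\big]\ge c\,p_Q(y).$$
The events concerning $Q$ use only the finer noise over $B(x_Q,4\ell)$. Liveness of the twin uses only that over $B(x_Q+t_Q,3\ell)$. These balls are disjoint, so the events are conditionally independent. ∎

Let $\mathcal L_0=\{\mathcal X\}$. For $a\ge1$, let $\mathcal L_a$ consist of the marked squares of generation less than $n$ with exactly $a-1$ marked proper ancestors. The squares in each $\mathcal L_a$ are disjoint.

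If $Q$ is marked and tame, then $\nabla f(u)=\nabla F_j(x_Q)+H_Q(u-x_Q)+O(\ell)$ on $Q$. Hence $p_Q$ vanishes outside an $\mathcal F_j$-measurable rectangle $V_Q$ of area at most $C(1+|H_Q|)|Q|$. Since $|H_Q-H_j(x)|\le K$ for $x\in Q$, the Burkholder–Davis–Gundy inequality and Lemma A.1 give
$$\mathbb E\sum_{Q\in\mathcal L_a}|V_Q|\le C\,\mathbf E\big(1+|H_{\tau_a\wedge n}(x)|\big)\le C\,\mathbf E\sqrt{\tau_a}\le Ca.\tag{A.6}$$

### A.3. Exceptional squares

Call a grid square $Q$ *suspect* if $\varsigma(H_Q)\le K+4L\xi_Q$. Every marked square is suspect. If $Q$ has generation $j$, $x\in Q$ and $\ell_{j+1}\le|u|=s\le\ell_j$, then
$$|\nabla f(x+u)-\nabla f(x)|\ge(\varsigma(H_Q)-2L\xi_Q)s,\qquad|\mu_x(s)-\tfrac12\lambda_{\min}(H_Q)|\le2L\xi_Q.$$
As $K\ge2$, every point of $U$ lies in a suspect square of generation at least $n$.

Put $g_0=\lfloor n^{1/100}\rfloor$ and $g_1=g_0^2$. We call two types of squares *exceptional*.

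- **Type I.** $Q$ is maximal among suspect squares of generation at least $n$, and has fewer than $g_1$ marked proper ancestors.
- **Type II.** $Q\in\mathcal L_{2g}$ for some $g\ge g_0$, and more than $g/2$ of the squares in $\mathcal L_{g+1},\dots,\mathcal L_{2g}$ containing $Q$ are not tame.

The marked proper ancestors of a maximal suspect square as above all have generation less than $n$. This gives the following fact.

**(∗)** If $x\in U$ lies in a square of $\mathcal L_a$ but in none of $\mathcal L_{a+1}$, where $a<g_1$, then $x$ lies in a type I square with exactly $a$ marked proper ancestors.

**Lemma A.4.** We have $\eta:=\mathbb E\sum_{Q\text{ exceptional}}|\nabla f(Q)|\le Cg_0^{-4}$. Also, $\mathbb E\sum_{Q\in\mathcal L_a}|\nabla f(Q)|\le Cn^{3/2}$ for every $a$.

*Proof.* Every square satisfies $|\nabla f(Q)|/|Q|\le\pi(|H_Q|+\xi_Q)^2$. The maximum of this bound over squares of generation less than $n$ containing $x$ has $L^2$ norm at most $Cn^{3/2}$. This proves the second assertion. Together with Lemma A.2 and Cauchy–Schwarz, it bounds the type II contribution by $Cn^{3/2}\sum_{g\ge g_0}e^{-g/2}\le Cg_0^{-4}$.

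A suspect square satisfies the better bound
$$|\nabla f(Q)|/|Q|\le C(1+\xi_Q)(1+\xi_Q+|H_Q|).$$
The maximum of the right side over squares of generation less than $2m$ containing $x$ has $L^{20}$ norm at most $Cm^{11/20}$. Type I squares are disjoint, and $\tau_{g_1}\ge m$ on those with generation in $[m,2m)$. By Hölder's inequality and Lemma A.1, these generations contribute at most
$$Cm^{11/20}(g_1^2/m)^{19/30}\le Cg_0^4m^{-1/12}.$$
Sum over $m=n,2n,4n,\dots$ and use $n^{-1/12}\le g_0^{-8}$. ∎

### A.4. The recursion

At level $y$, define the following counts:

- $Z_a$ is the number of live squares in $\mathcal L_a$.
- $Z_a'$ counts those that are also tame.
- $Z_a''$ counts those that are tame and have a live twin.
- $Y$ is the number of live exceptional squares.
- $Y_a$ counts live type I squares with exactly $a$ marked proper ancestors.

Then $\sum_aY_a\le Y$ and $\mathbb E\int Y\,dy\le\eta$. Put $\beta_a=\mathbb E\int Z_a\,dy$, so that $\beta_0=\mathbb E|\nabla f(U)|$ and $\beta_a\le Cn^{3/2}$.

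First, we claim that
$$Z_{a-1}\le Z_a-Z_a''+Y_{a-1}\qquad(1\le a\le g_1).\tag{A.7}$$
Take a live $P\in\mathcal L_{a-1}$. If some point of $U\cap P$ with gradient $y$ lies in no square of $\mathcal L_a$, then $P$ contains a square counted by $Y_{a-1}$, by (∗).

Otherwise, choose a smallest live $Q\in\mathcal L_a$ inside $P$. If its twin were live, the twin would meet another live square $Q'\in\mathcal L_a$. As $Q'$ is disjoint from $Q$, it would lie strictly inside the parent of $Q$. Only the central child can be marked, so $Q'$ would be smaller than $Q$, a contradiction. Hence $Q$ is counted by $Z_a-Z_a''$. Summing over the disjoint squares $P$ proves (A.7).

Second,
$$\sum_{g<a\le2g}Z_a'\ge\frac g2(Z_g-Y)\qquad(g_0\le g\le g_1/2).\tag{A.8}$$
Indeed, in each live square of $\mathcal L_g$, choose a point of $U$ with gradient $y$. Either this point lies in an exceptional square inside that square, or it lies in at least $g/2$ tame squares from $\mathcal L_{g+1},\dots,\mathcal L_{2g}$.

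Apply Cauchy–Schwarz jointly over $a$, $Q$, $y\in V_Q$ and the probability space. With all sums over $g<a\le2g$, the bound (A.6) and Lemma A.3 give
$$\begin{aligned}
\Big(\sum_a\mathbb E\int Z_a'\,dy\Big)^2
&\le\Big(\sum_a\mathbb E\sum_{Q\in\mathcal L_a}|V_Q|\Big)\Big(\sum_a\mathbb E\sum_{Q\in\mathcal L_a}\int p_Q^2\,dy\Big)\\
&\le Cg^2\sum_a\mathbb E\int Z_a''\,dy.
\end{aligned}$$
Combining this with (A.7) and (A.8), we obtain a constant $c_0>0$ such that
$$\beta_{2g}\ge\beta_g+c_0(\beta_g-\eta)_+^2-\eta\qquad(g_0\le g\le g_1/2).\tag{A.9}$$
Also, (A.7) gives $\beta_0\le\beta_{g_0}+\eta$.

For large $n$, Lemma A.4 turns (A.9) into $\beta_{2g}\ge\beta_g+c_0\beta_g^2/8$ whenever $\beta_g\ge1/g_0$. Put $q=\lfloor\frac12\log_2g_0\rfloor$ and $u_i=c_0\beta_{2^ig_0}/8$ for $0\le i\le2q$.

Suppose $u_0\ge3/q$. Then $\beta_{g_0}\ge1/g_0$, and inductively $u_{i+1}\ge u_i+u_i^2$. While $u_i\le2$, this gives $1/u_{i+1}\le1/u_i-1/3$, so $u_q>2$. Repeated squaring then gives
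$$u_{2q}\ge2^{2^q}\ge2^{\sqrt{g_0}/2},$$
which contradicts $\beta_a\le Cn^{3/2}$ for large $n$.

Therefore $\beta_0\le24/(c_0q)+\eta\le C/\log n$. This proves (A.1) and the theorem. ∎

## B. Proof of Lemma 4.1

Let $I_x=\{|\nabla f(x)|\le\ell_m\}$ and $p=\mathbb P(I_x)\ge c\ell_m^d$. Define
$$\Lambda_m=\frac{2^d}p\int_{[1/4,3/4]^d}1_{I_x}\,dx.\tag{B.1}$$

*Part (a).* Put $u=x-x'$. The Gaussian vectors $\nabla f(x)\pm\nabla f(x')$ are independent, with covariances proportional to
$$\int\omega\omega^\top|1\pm e^{i\omega\cdot u}|^2\langle\omega\rangle^{-4-d}d\omega.$$
For the sum, this matrix is at least $cI$, by continuity and positivity. For the difference, restricting to $|\omega|\le1/|u|$ gives the lower bound $c\gamma(u)^2I$, where $\gamma(u)^2=|u|^2\log(e+1/|u|)$. Hence
$$\mathbb P(I_x\cap I_{x'})/p^2\le C\min\{\ell_m^{-d},\gamma(u)^{-d}\}.\tag{B.2}$$
On integrating, the regions $|u|\le\ell_m$ and $|u|>1$ contribute at most $C$. The shell $\ell_j<|u|\le\ell_{j-1}$ contributes at most $Cj^{-d/2}$. Thus $\mathbb E\Lambda_m^2\le Cw(m)$.

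For the second bound, obtain $f'$ from $f$ by independently resampling the noise with $s\le\ell_n$. Then
$$\mathbb E[\mathbb E(\Lambda_m\mid\mathcal F_n)^2]=\mathbb E[\Lambda_m(f)\Lambda_m(f')].$$
The vectors $\nabla f(x)\pm\nabla f'(x')$ are again independent. In the resampled part of their covariances, the factor $|1\pm e^{i\omega\cdot u}|^2\le4$ is replaced by $2$. So each covariance is at least half its former value. Each is also at least $\operatorname{Cov}\nabla f_{n+1}(0)\succeq c\ell_n^2I$. Therefore (B.2) holds for this pair with $\ell_n$ in place of $\ell_m$, and integration gives $Cw(n)$.

*Part (b).* It suffices to bound $\mathbb P(N\ge k\mid I_x)$ from below, uniformly in $x$. By (P3), conditioning on $I_x$ does not change the law of $H_t(x)=M_{v(t)}$.

The Gaussian correlation inequality [11] states that closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Hence $\max_{j\le m}\xi_j(x)\le\log m$ with conditional probability tending to one. Also with probability tending to one, $H(x)$ oscillates by at most $\log m$ on every unit interval in $[0,m]$, and $|M_t|<\log m$ for $t\le v(1)$.

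On these events and $I_x$, for $1\le j\le m$,
$$\Big|\ell_j^{-2}\min_{|u|=\ell_j}\{f(x+u)-f(x)\}-\tfrac12\lambda_{\min}(H_j(x))\Big|\le1+\log m.$$
Suppose $\lambda_{\min}(M)$ makes $k+1$ downcrossings of $[-4\log m,4\log m]$ by time $v(m)$. Rounding the corresponding times of $H$ up to integers gives nested spheres about $x$, inside $\mathcal X$, on which $\min f-f(x)$ is alternately positive and negative. Each shell between consecutive positive spheres has a local minimum in its interior. Thus $N\ge k$.

By scaling, the number of these downcrossings has the law of $J(\varepsilon)$. Here $J(\varepsilon)$ counts downcrossings of $[-\varepsilon,\varepsilon]$ by $\lambda_{\min}(M)$ during $[0,1]$, and $\varepsilon=4\log m/\sqrt{v(m)}$.

By scaling and Blumenthal's zero-one law, $\lambda_{\min}(M_t)$ takes both signs at arbitrarily small times. So $J(\varepsilon)\to\infty$ almost surely as $\varepsilon\to0$. This proves the first assertion.

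If $d=2$, then (A.4) gives $\lambda_{\min}(M)=\sqrt2z_1-(z_2^2+z_3^2)^{1/2}$. The Bessel process in this expression does not vanish at positive times. By Girsanov's theorem, the law of $\lambda_{\min}(M)/\sqrt3$ on $[1/2,1]$ is therefore absolutely continuous with respect to that of Brownian motion.

Lévy's downcrossing theorem [12, Chapter 6] states that $\varepsilon$ times the number of Brownian downcrossings of $[-\varepsilon,\varepsilon]$ converges almost surely to a positive multiple of the local time at zero. This local time is almost surely positive if the path changes sign. The process $\lambda_{\min}(M)$ changes sign on $[1/2,1]$ with positive probability, so $\mathbb P(J(\varepsilon)\ge\varepsilon^{-1/2})\ge c$ for small $\varepsilon$. For $m=k^5$ and large $k$, we have $\varepsilon^{-1/2}\ge k+1$. ∎

## C. Proof of Corollary 4.1

No finite output succeeds when $N=\infty$, so Theorems 4.2 and 4.3 settle $\nu=2$.

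For $\nu>2$, the paths are $C^2$. Almost surely all critical points have nonsingular Hessians [2, Proposition 2.1], and none lies on $\partial\mathcal X$, by the Kac–Rice formula [2, Theorem 2.2]. Conditions (ii) and (iii) of Lemma 3.1 then hold for all sufficiently small $\rho$. Hence Algorithm 1 is consistent.

For $1<\nu<2$, we show that $\mathbb P(N=\infty)>0$. For small $r$, define $\Lambda$ by (B.1) with $I_x=\{|\nabla f(x)|\le r\}$. The proof of (B.2) applies with $\gamma(u)=|u|^{\nu-1}$ and gives $\mathbb E\Lambda^2\le C$.

Since $\mathbb E|\nabla f(x+u)-\nabla f(x)|^2\le C|u|^{2\nu-2}$, Dudley's entropy bound provides a constant $K_1$ such that
$$A_x=\Big\{\sup_{|u|\le3r}|f(x+u)-f(x)-\nabla f(x)\cdot u|\le K_1r^\nu\Big\}$$
has probability at least $1/2$. By [11], $\mathbb P(A_x\cap I_x)\ge\mathbb P(I_x)/2$.

Fix a smooth compactly supported function $\phi$ that vanishes near zero, equals $1$ on the spheres of radii $1$ and $3$, and equals $-1$ on the sphere of radius $2$. The function $h=(K_1+4)r^\nu\phi((\cdot-x)/r)$ has bounded norm in the Cameron–Martin space $H^{\nu+d/2}$. Translating the symmetric set $A_x\cap I_x$ by $h$ therefore retains at least a constant fraction of its probability. Every function in the translate belongs to $I_x$. It also has one local minimum at distance less than $r$ from $x$ and another at distance between $r$ and $3r$.

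Let $O_r$ be the event that $S$ contains two distinct points at distance at most $6r$. We have shown that $\mathbb E[\Lambda;O_r]\ge c$. By Cauchy–Schwarz, $\mathbb P(O_r)\ge c$ for all small $r$. As $r\downarrow0$, these events decrease to an event on which $N=\infty$. ∎
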